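\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\h}[1]{\widehat{\mathbf{#1}}}
\newcommand{\C}{\mathbb C}
\newcommand{\Pol}{\mathcal P}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\Large Optimal Hankel Approximation in the Spectral Norm:\\ Complex Matrices, Arbitrary Rank, and Moment Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Abstract.}
We characterize the optimal Hankel approximations of any prescribed rank $r$ to a complex rectangular matrix in the spectral norm. This extends a theorem of Knirsch, Petz and Plonka on real rank-1 approximations of real symmetric matrices. Our criterion is a matrix inequality of size $2r$, which we solve explicitly for $r=1$ and $r=2$. We also prove an exact finite Adamjan--Arov--Krein theorem in rank 1: for every square moment matrix of a positive measure on $[0,1]$, a rank-1 Hankel matrix achieves the error of the truncated singular value decomposition. This fails for every larger interval and for every higher rank.
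\end{abstract}

\section{Introduction}

A Hankel matrix of small rank encodes a short exponential sum, or a linear system of small order. Approximation by such matrices is therefore a basic task in model reduction and signal analysis. For Hankel operators on $\ell^2$, the theorem of Adamjan, Arov and Krein (AAK) \cite{AAK} says that the Hankel constraint does not increase the error of the best rank-$r$ approximation in the operator norm. For finite matrices this is false, and the optimal approximations have been described only in special cases.

\paragraph{Notation.}
The singular values of $\m A\in\C^{M\times N}$ are $\sigma_0\ge\sigma_1\ge\dots$, with orthonormal singular vectors satisfying $\m Av_j=\sigma_ju_j$. For a matrix $\m X$, let $\m X^\dagger$ be its Moore--Penrose inverse and let
\[
\h X:=\begin{pmatrix}\m 0&\m X\\ \m X^*&\m 0\end{pmatrix}.
\]
The nonzero eigenvalues of $\h X$ are the nonzero singular values of $\m X$ and their negatives. We write $\succeq$ and $\succ$ for the semidefinite and the definite order. A vector $(\varphi_j)_{j=0}^d$ is identified with $\varphi(x)=\sum_j\varphi_jx^j$ in the space $\Pol_d$ of polynomials of degree at most $d$. For real polynomials, $\langle\varphi,\psi\rangle:=\sum_j\varphi_j\psi_j$. For $z\in\overline\C:=\C\cup\{\infty\}$, let $\m z_N$ be the vector $(1,z,\dots,z^{N-1})^T$ divided by its norm, with $\m z_N=(0,\dots,0,1)^T$ for $z=\infty$.

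\paragraph{Statement of the problem.}
For $\m A\in\C^{M\times N}$ and $1\le r<\min\{M,N\}$ we want to determine
\begin{equation}\label{prob}
\tilde\lambda_r:=\min\bigl\{\|\m A-\m H\|_2:\ \m H=(h_{j+k})\in\C^{M\times N},\ \rank\m H\le r\bigr\}
\end{equation}
and all minimizers, where $\|\cdot\|_2$ is the spectral norm. The Eckart--Young--Mirsky theorem gives $\tilde\lambda_r\ge\sigma_r$, and we also ask when equality holds. Reversing the order of the columns gives the corresponding Toeplitz problem.

\paragraph{Main results.}
Knirsch, Petz and Plonka \cite[Theorem 4.5]{KPP} solved this problem for $r=1$, real symmetric $\m A$ and real $\m H$. They describe the optimal error by maximizing a rational function, give a test for whether it equals $\sigma_1$, and leave higher ranks open. We improve their theorem in two ways.

First, Theorem \ref{main} covers all complex rectangular matrices and all ranks. Given the nodes of $\m H$, it describes the admissible amplitudes by a linear matrix inequality of size $2r$. If $\sigma_{r-1}>\sigma_r>0$, only finitely many node sets must be examined to decide whether $\tilde\lambda_r=\sigma_r$. Corollaries \ref{rank1} and \ref{rank2} eliminate the amplitudes for $r=1,2$. The first of them contains the theorem of \cite{KPP}.

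Second, Theorem \ref{moment} shows that the test of \cite{KPP} always succeeds for square Hankel matrices generated by completely monotone sequences, that is, by moments of positive measures on $[0,1]$. Thus $\tilde\lambda_1=\sigma_1$ for this whole class, which includes the Hilbert matrices of all sizes. By Proposition \ref{sharp}, neither the interval nor the rank can be increased.

\paragraph{Related approaches.}
The closest work is \cite{KPP}, see also the thesis \cite{Kn}. Before that, Antoulas \cite{An} gave conditions for attaining the error $\sigma_1$ for real square Hankel matrices, and Rump \cite{Ru} determined the structured distance of such matrices to singularity. The recent paper \cite{OPSB} treats rank 1 for arbitrary matrices, but in entrywise norms. Beylkin and Monz\'on \cite{BM} use zeros of singular vectors of finite Hankel matrices as nodes of accurate exponential sums.

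Section \ref{sec:spec} rests on Schur complement arguments of the kind used for norm-preserving completions by Parrott \cite{Pa} and by Davis, Kahan and Weinberger \cite{DKW}. Their results treat a completely free block, whereas our $r\times r$ block has only $r$ free parameters. For $r=2$ we use the one-step positive definite completion from \cite{GJSW}. Section \ref{sec:mom} uses the Gantmacher--Krein theory of totally positive matrices \cite{Pi}. The idea that zeros of eigenfunctions of totally positive kernels yield optimal subspaces is due to Melkman and Micchelli \cite{MM}. Applied to a Gram factor of a moment matrix $\m A$, it bounds the compression of $\m A$ to $\m z_N^\perp$. We need the stronger bound for the restriction of $\m A$ to $\m z_N^\perp$, for which total positivity alone is insufficient by Proposition \ref{sharp}.

\paragraph{Organization of this paper.}
Section \ref{sec:hankel} parametrizes the Hankel matrices of rank at most $r$. Section \ref{sec:spec} characterizes the solutions of \eqref{prob}. Section \ref{sec:mom} treats moment matrices.

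\section{Rank-$r$ Hankel Matrices}\label{sec:hankel}

A \emph{node set} $\zeta$ is a multiset of $r$ points of $\overline\C$. For $\varphi\in\Pol_d$, let $\tau_{z,i}(\varphi)$ be the $i$-th Taylor coefficient of $\varphi$ at $z$, with $\tau_{\infty,i}(\varphi):=\varphi_{d-i}$. For $d\ge r$, the confluent Vandermonde matrix $\m Z_{d+1}=\m Z_{d+1}(\zeta)\in\C^{(d+1)\times r}$ is defined by
\[
\m Z_{d+1}^T\varphi=\bigl(\tau_{z,i}(\varphi)\bigr)_{z,\ 0\le i<m_z},
\]
where $z$ runs through the distinct nodes and $m_z$ is the multiplicity of $z$. We say that $\varphi$ \emph{vanishes on} $\zeta$ if this vector is zero. These polynomials form the space $p_\zeta\Pol_{d-r}$, where $p_\zeta(x):=\prod_{z\ne\infty}(x-z)^{m_z}$. In particular, $\rank\m Z_{d+1}=r$.

Consider block diagonal matrices with one Hankel block $(c_{z,i+j})_{i,j=0}^{m_z-1}$ for each distinct node. Let $\mathcal C(\zeta)$ consist of those with $c_{z,\ell}=0$ for $\ell>m_z-1$, and $\mathcal D(\zeta)$ of those with $c_{z,\ell}=0$ for $\ell<m_z-1$. For simple nodes, both are the space of diagonal matrices. Since the inverse of a triangular Toeplitz matrix is triangular Toeplitz, $\m C\mapsto(\m C^*)^{-1}$ is a bijection between the invertible elements of the two spaces.

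The following representation is classical, see \cite[Theorem 8.1]{HR}. We include a proof.

\begin{lemma}\label{param}
Let $r<\min\{M,N\}$. Then $\m H\in\C^{M\times N}$ is a Hankel matrix of rank at most $r$ if and only if $\m H=\m Z_M\m C\m Z_N^T$ for a node set $\zeta$ and some $\m C\in\mathcal C(\zeta)$.
\end{lemma}

\begin{proof}
Let $d=M+N-2$. The matrix $\m H$ is Hankel exactly if $\varphi^T\m H\psi=\Lambda(\varphi\psi)$ for a linear functional $\Lambda$ on $\Pol_d$. By the Leibniz rule, the stated representation means that $\Lambda=\sum_z\sum_{\ell<m_z}c_{z,\ell}\tau_{z,\ell}$. Such a representation exists if and only if $\Lambda$ annihilates $p_\zeta\Pol_{d-r}$. Sufficiency is now clear.

For necessity, put $\mathcal K_j:=\{\varphi\in\Pol_j:\Lambda(\varphi\Pol_{d-j})=0\}$. Then $r_j:=j+1-\dim\mathcal K_j$ is the rank of the $(j+1)\times(d-j+1)$ Hankel matrix of $\Lambda$, so $r_j=r_{d-j}$. The inclusions $\mathcal K_j+x\mathcal K_j\subset\mathcal K_{j+1}$ and $\mathcal K_j\cap x\mathcal K_j\subset x\mathcal K_{j-1}$ show that $(r_j)$ is concave. It is therefore nondecreasing for $j\le d/2$, and $r_r\le\rank\m H\le r$. Thus $\mathcal K_r$ contains a nonzero polynomial, which is a scalar multiple of some $p_\zeta$.
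\end{proof}

\section{Optimal Rank-$r$ Hankel Approximation in the Spectral Norm}\label{sec:spec}

For $\m H$ as in Lemma \ref{param} and $\m W:=\diag(\m Z_M,\overline{\m Z}_N)$ we have
\begin{equation}\label{dil}
\|\m A-\m H\|_2\le\lambda\quad\Longleftrightarrow\quad(\lambda\m I-\h A)+\m W\h C\m W^*\succeq0,
\end{equation}
and likewise with strict inequalities. We begin by studying matrices of this form.

\subsection{Definiteness of Low-Rank Updates}

\begin{lemma}\label{update}
Let $\m B$ be Hermitian with exactly $k$ negative eigenvalues, let $\m W$ have $2r$ columns and full column rank, and let $\m C\in\C^{r\times r}$. Put $\m M:=\m B+\m W\h C\m W^*$ and $\m G:=-\m W^*\m B^\dagger\m W$, and consider the condition
\begin{equation}\label{ker}
\ker\m B\subset\ker\m W^*.
\end{equation}
(1) Assume \eqref{ker}. Then $\m M\succeq0$ if and only if $\m G$ is invertible with exactly $k$ positive eigenvalues and $\h C\succeq\m G^{-1}$. If $\m B$ is invertible, the same holds with $\succ$ in both places.

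(2) Assume $k=r$. Then $\m M\succeq0$ if and only if \eqref{ker} holds, $\m C$ is invertible and $\m G\succeq\h C^{-1}$. Moreover, under \eqref{ker}, every $\m D\in\C^{r\times r}$ with $\m G\succeq\h D$ is invertible.
\end{lemma}

\begin{proof}
Whenever \eqref{ker} holds, we can restrict to the range of $\m B$ and assume that $\m B$ is invertible.

1.\ Let $\m M\succeq0$ and $\m Gb=0$. Then $y:=\m B^{-1}\m Wb$ satisfies $\m W^*y=0$ and $y^*\m My=0$. Hence $0=\m My=\m Wb$, and $b=0$. So we may assume in (1) that $\m G$ is invertible. Let the columns of $\m V$ be a basis of $\ker\m W^*$. Then $\m Y:=(\m V,\m B^{-1}\m W)$ is invertible, and
\[
\m Y^*\m B\m Y=\diag(\m V^*\m B\m V,-\m G),\qquad
\m Y^*\m M\m Y=\diag\bigl(\m V^*\m B\m V,\ \m G(\h C-\m G^{-1})\m G\bigr).
\]
By the first identity, $\m V^*\m B\m V$ is invertible, and it is positive definite exactly if $\m G$ has $k$ positive eigenvalues. The second identity now gives (1).

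2.\ Let $k=r$ and $\m M\succeq0$, without assuming \eqref{ker}. Let $\mathcal N$ be the negative spectral subspace of $\m B$. The form $\m W\h C\m W^*$ is positive definite on $\mathcal N$. Thus $\dim\m W^*\mathcal N=r$ and $\h C$ has $r$ positive eigenvalues. Consequently $\m C$ is invertible and $\h C$ has $r$ negative eigenvalues. Since $\h C$ is nonnegative on $\m W^*(\mathcal N+\ker\m B)$, this space has dimension at most $r$ and equals $\m W^*\mathcal N$. For $y\in\ker\m B$, choose $y'\in\mathcal N$ with $\m W^*y=\m W^*y'$. Then
\[
0\le(y-y')^*\m M(y-y')=y'^*\m By',
\]
so $y'=0$. This proves \eqref{ker}.

3.\ Let $k=r$ and assume \eqref{ker}. For invertible $\m C$, both diagonal blocks of
\[
\begin{pmatrix}\m B&\m W\\ \m W^*&-\h C^{-1}\end{pmatrix}
\]
have $r$ negative eigenvalues. By additivity of inertia, their Schur complements $\m G-\h C^{-1}$ and $\m M$ have equally many negative eigenvalues. This gives the equivalence in (2). Finally, if $\m G\succeq\h D$ with singular $\m D$, then $\m G$ is nonnegative on a subspace of dimension $r+1$. The same then holds for $-\m B^{-1}$, which is impossible because this invertible matrix has only $r$ positive eigenvalues.
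\end{proof}

\subsection{The Optimal Approximation Error}

For $\lambda>0$ and a node set $\zeta$ we define
\begin{equation}\label{G}
\m G(\zeta,\lambda):=\begin{pmatrix}\lambda\m F_1&\m F_0\\ \m F_0^*&\lambda\m F_2\end{pmatrix},\qquad
\begin{aligned}
\m F_0&:=\m Z_M^*\m A(\m A^*\m A-\lambda^2\m I)^\dagger\,\overline{\m Z}_N,\\
\m F_1&:=\m Z_M^*(\m A\m A^*-\lambda^2\m I)^\dagger\,\m Z_M,\\
\m F_2&:=\m Z_N^T(\m A^*\m A-\lambda^2\m I)^\dagger\,\overline{\m Z}_N.
\end{aligned}
\end{equation}
We also need the condition
\begin{equation}\label{van}
\overline u_j\text{ and }v_j\text{ vanish on }\zeta\quad\text{for all }j\text{ with }\sigma_j=\lambda,
\end{equation}
which is void unless $\lambda$ is a singular value. The first part of our main theorem has the form of \cite[Theorem 4.5]{KPP}. The second part needs no gap between singular values.

\begin{theorem}\label{main}
Let $\m A\in\C^{M\times N}$, $1\le r<\min\{M,N\}$ and $\lambda>0$.

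(1) Let $\sigma_r\le\lambda<\sigma_{r-1}$. The Hankel matrices $\m H$ of rank at most $r$ with $\|\m A-\m H\|_2\le\lambda$ are exactly the matrices $\m Z_M(\m D^*)^{-1}\m Z_N^T$, where $\zeta$ satisfies \eqref{van} and $\m D\in\mathcal D(\zeta)$ satisfies
\begin{equation}\label{pick}
\begin{pmatrix}\lambda\m F_1&\m F_0-\m D\\ \m F_0^*-\m D^*&\lambda\m F_2\end{pmatrix}\succeq0.
\end{equation}
Every such $\m D$ is invertible. In particular, if $\sigma_{r-1}>\sigma_r>0$, then $\tilde\lambda_r=\sigma_r$ if and only if \eqref{pick} with $\lambda=\sigma_r$ is solvable for one of the at most $\binom{\min\{M,N\}-1}{r}$ node sets satisfying \eqref{van}.

(2) Let $k$ be the number of singular values greater than $\lambda$, let $\zeta$ satisfy \eqref{van}, and let $\m C\in\mathcal C(\zeta)$. Then $\|\m A-\m Z_M\m C\m Z_N^T\|_2\le\lambda$ if and only if
\begin{equation}\label{gen}
\m G(\zeta,\lambda)\text{ is invertible with exactly $k$ positive eigenvalues, and }\h C\succeq\m G(\zeta,\lambda)^{-1}.
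\end{equation}
Hence $\tilde\lambda_r$ is the infimum of all positive $\lambda\notin\{\sigma_j\}$ for which \eqref{gen} has a solution $(\zeta,\m C)$. A pair is optimal if and only if it satisfies \eqref{gen} for all $\lambda>\tilde\lambda_r$ with $\lambda\notin\{\sigma_j\}$.
\end{theorem}

\begin{proof}
The matrix $\m B:=\lambda\m I-\h A$ has one negative eigenvalue for each $\sigma_j>\lambda$. Its kernel is spanned by the vectors $\binom{u_j}{v_j}$ with $\sigma_j=\lambda$. Thus \eqref{ker} is equivalent to \eqref{van}. Under this condition, the columns of $\m W$ are orthogonal to the eigenspaces of $\h A$ for both $\lambda$ and $-\lambda$, so
\[
-\m W^*\m B^\dagger\m W=\m W^*(\h A+\lambda\m I)(\h A^2-\lambda^2\m I)^\dagger\m W=\m G(\zeta,\lambda).
\]
Both parts now follow from \eqref{dil} and Lemmas \ref{param} and \ref{update}, since $\h C^{-1}=\h D$ for $\m D=(\m C^*)^{-1}$. For the count, note that a nonzero element of $\Pol_d$ has exactly $d$ zeros in $\overline\C$, counted with multiplicity.
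\end{proof}

\begin{remark}
For real $\m A$, the optimal error among real Hankel matrices is obtained by admitting only node sets with $\zeta=\overline\zeta$. Indeed, for real $\m H$ the polynomial in the proof of Lemma \ref{param} can be chosen real. Conversely, if $\m H$ belongs to such a node set, then so does $\operatorname{Re}\m H$, and $\|\m A-\operatorname{Re}\m H\|_2\le\|\m A-\m H\|_2$.
\end{remark}

\subsection{Explicit Conditions for Rank 1 and Rank 2}

For $r=1$ we may replace $\m Z_M,\m Z_N$ by the unit vectors $\m z_M,\m z_N$ throughout. The blocks in \eqref{G} then become numbers $f_0,f_1,f_2$, and we set
\[
f(z,\lambda):=\min\{f_1(z,\lambda),f_2(z,\lambda)\}.
\]
Here $f_1$ and $f_2$ are rational in $z$ and $\overline z$ and continuous on $\overline\C$.

\begin{corollary}\label{rank1}
Let $\m A\in\C^{M\times N}$ with $\sigma_0>\sigma_1>0$.

(1) We have $\tilde\lambda_1=\sigma_1$ if and only if some $z\in\overline\C$ satisfies \eqref{van} for $\lambda=\sigma_1$ and $f(z,\sigma_1)\ge0$. The optimal approximations are then exactly the matrices $c\,\m z_M\m z_N^T$ with such a node $z$ and
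\begin{equation}\label{disc}
|1/\overline c-f_0|\le\sigma_1\sqrt{f_1f_2}.
\end{equation}

(2) Otherwise, $\tilde\lambda_1$ is the unique $\lambda\in(\sigma_1,\sigma_0)$ with $\max_{z\in\overline\C}f(z,\lambda)=0$. The optimal approximations are exactly the matrices $c\,\m z_M\m z_N^T$ where $z$ is a maximizer and $1/\overline c=f_0(z,\tilde\lambda_1)$.
\end{corollary}

\begin{proof}
Condition \eqref{pick} says that $f\ge0$ and $|1/\overline c-f_0|\le\lambda\sqrt{f_1f_2}$. This gives (1). On $(\sigma_1,\sigma_0)$, the function $\max_zf(z,\lambda)$ is continuous and strictly increasing. It tends to $+\infty$ as $\lambda\to\sigma_0$, as we see by fixing a point $z$ at which neither $\overline u_0$ nor $v_0$ vanishes. In case (2) we therefore have $\tilde\lambda_1\in(\sigma_1,\sigma_0)$, and by minimality the maximum is zero there. At each maximizer, the disc for $1/\overline c$ has radius zero.
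\end{proof}

For real symmetric $\m A$ and real $z$, we have $f_1=f_2$ and $f_0\pm\lambda f=\m z_N^T(\m A\mp\lambda\m I)^\dagger\m z_N$ under \eqref{van}. Restricting the argument to real $z$ and $c$ thus gives \cite[Theorem 4.5]{KPP}. Even for these matrices, complex nodes can be better.

\begin{example}
The $3\times3$ Hankel matrix generated by $(2,0,-1,0,2)$ has singular values $3,1,1$ and $v_0=(1,0,-1)^T/\sqrt2$. For $1<\lambda<3$, the inequality $f(z,\lambda)\ge0$ reads
\[
\lambda^2\ge9-\frac{4|1-z^2|^2}{1+|z|^2+|z|^4}.
\]
The best real error is $\sqrt5$, while $z=\pm\mathrm i$ gives $\tilde\lambda_1=\sqrt{11/3}$.
\end{example}

For $r=2$, write $-\m G(\zeta,\lambda)^{-1}=(s_{ij})_{i,j=1}^4$ and $\Delta_{ij}:=s_{ii}s_{jj}-|s_{ij}|^2$. Define the disc
\[
\mathbb D_{i\ell j}:=\Bigl\{t\in\C:\ \bigl|s_{\ell\ell}(s_{ij}+t)-s_{i\ell}s_{\ell j}\bigr|^2<\Delta_{i\ell}\Delta_{\ell j}\Bigr\}
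\]
if $s_{\ell\ell},\Delta_{i\ell},\Delta_{\ell j}>0$, and let $\mathbb D_{i\ell j}:=\emptyset$ otherwise.

\begin{corollary}\label{rank2}
Let $r=2$, and let $\lambda>0$ not be a singular value of $\m A$. Then $\tilde\lambda_2<\lambda$ if and only if there is a node set $\zeta=\{z_1,z_2\}$ such that $\m G(\zeta,\lambda)$ is invertible with exactly $\#\{j:\sigma_j>\lambda\}$ positive eigenvalues and
\[
\mathbb D_{123}\cap\mathbb D_{143}\ne\emptyset\quad\text{if }z_1\ne z_2,\qquad\quad
\mathbb D_{124}\cap\mathbb D_{243}\ne\emptyset\quad\text{if }z_1=z_2.
\]
\end{corollary}

\begin{proof}
By the strict form of Lemma \ref{update}(1), we must decide whether $(s_{ij})+\h C\succ0$ for some $\m C\in\mathcal C(\zeta)$. A Hermitian matrix with one free off-diagonal entry $(i,j)$ can be made positive definite exactly if the two principal submatrices omitting $i$ or $j$ are positive definite. To see this, take the Schur complement of the block formed by the other indices and make its off-diagonal entry zero. Similarly, $\mathbb D_{i\ell j}$ is the set of increments of $s_{ij}$ that make the principal submatrix on $\{i,\ell,j\}$ positive definite.

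For $z_1\ne z_2$, the entries $(1,3)$ and $(2,4)$ are free. Eliminating $(2,4)$ leaves the first pair of discs for the increment at $(1,3)$. For $z_1=z_2$, the entry $(1,3)$ is free, and $(1,4)$ and $(2,3)$ receive a common increment. Eliminating $(1,3)$ leaves the second pair.
\end{proof}

\section{Optimal Rank-1 Hankel Approximation of Moment Matrices}\label{sec:mom}

The \emph{moment matrix} of order $N$ of a finite positive measure $\mu$ is $(\int x^{j+k}\,d\mu)_{j,k=0}^{N-1}$. The goal of this section is the following result.

\begin{theorem}\label{moment}
Let $\m A$ be the moment matrix of order $N\ge2$ of a positive measure $\mu$ on $[0,1]$. Then there are $z\in[0,1]$ and $c\ge0$ with
\[
\|\m A-c\,\m z_N\m z_N^T\|_2=\sigma_1.
\]
If $\mu$ has infinite support, one can take for $z$ the unique positive zero of $v_1$, and $c=\bigl(\m z_N^T(\m A+\sigma_1\m I)^{-1}\m z_N\bigr)^{-1}$.
\end{theorem}

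We will reduce the inequality $f(z,\sigma_1)\ge0$ to the sign of a determinant. This sign comes from comparing two eigenvalue problems, which we do first.

\subsection{Comparison of Two Hankel--Toeplitz Pencils}

We use the Gantmacher--Krein theorem \cite[Chapter 5]{Pi} in the following form. If all minors of a square matrix are positive, its eigenvalues are positive and simple. The largest has a positive eigenvector. An eigenvector for the second largest has exactly one sign change, and its first and last entries are nonzero.

\begin{lemma}\label{osc}
Let $\m K$ be the moment matrix of order $m\ge2$ of a positive measure with infinite support in $[0,1]$. Let $\m X\in\mathbb R^{m\times m}$ be invertible with nonnegative minors. Then all minors of $\m X\m K$ are positive. Its second largest eigenvalue has an eigenvector $g=(x-\alpha)\tilde g$, where $0<\alpha<1$ and all coefficients of $\tilde g\in\Pol_{m-2}$ are positive.
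\end{lemma}

\begin{proof}
Each minor of $\m K$ is an integral of a product of two generalized Vandermonde determinants, and hence positive. The Cauchy--Binet formula gives the first claim. Normalize the second eigenvector so that $g_0<0<g_{m-1}$. It has a zero $\alpha>0$, and
\[
\tilde g_j=\sum_{i>j}g_i\alpha^{i-j-1}=\sum_{i\le j}(-g_i)\alpha^{i-j-1}.
\]
Since $g$ has one sign change, one of these sums has only nonnegative terms, including a positive one. So $\tilde g_j>0$. If $\alpha\ge1$, then $g\le0$ on $[0,1]$, and $\m X\m Kg$ has no positive entry. This contradicts $g_{m-1}>0$.
\end{proof}

Fix $\xi\in(0,1)$ and define $\m T,\m T'\colon\Pol_{n-1}\to\Pol_n$ by $\m T\varphi=(x-\xi)\varphi$ and $\m T'\varphi=(1-\xi x)\varphi$. Expanding both sides shows that
\begin{equation}\label{flip}
\langle(x-a)\varphi,(x-b)\psi\rangle=\langle(1-bx)\varphi,(1-ax)\psi\rangle\qquad(a,b\in\mathbb R).
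\end{equation}
Put $\m L_0:=\m T^T\m T=\m T'^T\m T'$ and $\m L:=-\m T^T\m T'$. With $\varphi_{-1}=\varphi_n=0$, we have
\[
(\m L_0\varphi)_j=-\xi\varphi_{j-1}+(1+\xi^2)\varphi_j-\xi\varphi_{j+1},\qquad
(\m L\varphi)_j=-\xi^2\varphi_{j-1}+2\xi\varphi_j-\varphi_{j+1}.
\]
The matrix $\m L/\xi$ is similar, via $\diag(\xi^j)$, to $\operatorname{tridiag}(-1,2,-1)$. All minors of $\operatorname{tridiag}(1,2,1)$ are nonnegative, so by Jacobi's formula for the minors of an inverse, the same holds for $\m L^{-1}$. Thus Lemma \ref{osc} applies with $\m X=\m L^{-1}$.

\begin{proposition}\label{compare}
Let $\m K$ be the moment matrix of order $n\ge2$ of a positive measure $\nu$ with infinite support in $[0,1]$. Suppose that $\m Kq=\sigma\m L_0q$ for a positive vector $q$. Then the eigenvalues $\rho_0>\dots>\rho_{n-1}>0$ of $\m L^{-1}\m K$ satisfy
\[
\rho_0>\sigma>\rho_1.
\]
\end{proposition}

\begin{proof}
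Since $\m K$ and $\m L_0$ are positive definite, $\sigma>0$.

1.\ The first inequality follows by geometric symmetrization, as in \cite{Sc}. Let $\m Kw=\rho_0\m Lw$ with $w$ positive. Two applications of the arithmetic-geometric mean inequality give
\begin{align*}
\sigma q^T\m L_0q=q^T\m Kq&\le\sum_j\frac{q_j^2}{w_j}(\m Kw)_j=\rho_0\sum_j\frac{q_j^2}{w_j}(\m Lw)_j\\
&\le\rho_0\Bigl(2\xi\sum_jq_j^2-2\xi\sum_jq_jq_{j+1}\Bigr)<\rho_0\,q^T\m L_0q.
\end{align*}

2.\ Assume that $\rho_1\ge\sigma$, and put $\theta:=\sigma/\rho_1\in(0,1]$. Let $g=(x-\alpha)\tilde g$ be the eigenvector from Lemma \ref{osc}, so that $\m Kg=\rho_1\m Lg$ and $g_{n-1}>0$. Define $Q:=(1-\xi x)q$ and $U:=(1-\xi x)^2\tilde g$. Both lie in $\Pol_n$, and $Q$ and $\tilde g$ are positive on $[0,1]$. We can write
\begin{equation}\label{div}
Q=(1-\alpha x)y+\kappa x^n,\qquad y\in\Pol_{n-1},\qquad
\kappa=\alpha^nQ(1/\alpha)=(\alpha-\xi)\sum_{j=0}^{n-1}q_j\alpha^{n-1-j}.
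\end{equation}
Test the equation for $q$ with $(1-\xi x)\tilde g$, and the equation for $g$ with $y$. Using \eqref{flip}, we obtain
\begin{align*}
\int\tilde gQ\,d\nu&=\sigma\langle Q,U\rangle,\\
\int gy\,d\nu&=-\rho_1\langle(x-\xi)y,(x-\alpha)(1-\xi x)\tilde g\rangle=-\rho_1\langle(1-\alpha x)y,U\rangle\\
&=-\rho_1\bigl(\langle Q,U\rangle-\kappa\xi^2g_{n-1}\bigr).
\end{align*}
With $\Psi:=Q+(x-\alpha)y$, it follows that
\begin{equation}\label{key}
\int\tilde g\,\bigl((1-\theta)Q+\theta\Psi\bigr)\,d\nu=\sigma\kappa\xi^2g_{n-1}.
\end{equation}
We show that this is impossible.

3.\ Let $\alpha\le\xi$. Then $\kappa\le0$, so the right side of \eqref{key} is nonpositive. By \eqref{div},
\[
(1-\alpha x)\Psi=(1-\alpha)(1+x)Q+|\kappa|(x-\alpha)x^n.
\]
This is positive on $[\alpha,1]$. For $0\le x<\alpha$ we have
\[
|\kappa|(\alpha-x)x^n\le(\xi-\alpha)(\alpha-x)q(x)<(1-\alpha)(1-\xi x)q(x)=(1-\alpha)Q(x).
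\]
Hence $\Psi>0$ on $[0,1]$, and the left side of \eqref{key} is positive, a contradiction.

4.\ Let $\alpha>\xi$, so that $\kappa>0$. The polynomial $y$ is a truncation of the power series
\[
\frac{Q}{1-\alpha x}=q\Bigl(1+\frac{(\alpha-\xi)x}{1-\alpha x}\Bigr),
\]
so its coefficients are positive. By \eqref{div}, $\Psi=(1-\alpha)(1+x)y+\kappa x^n$. The polynomial
\[
\omega(x):=\sum_{j=0}^{n-1}\frac{j+1}{n+1}\,\xi^{n-j}x^j
\]
satisfies $\m L^T\omega=(0,\dots,0,\xi^2)^T$. Therefore $\int g\omega\,d\nu=\rho_1\xi^2g_{n-1}$, and \eqref{key} becomes
\begin{equation}\label{key2}
\int\tilde g\,\Bigl((1-\theta)Q+\theta(1-\alpha)(1+x)y+\theta\kappa\bigl(x^n-(x-\alpha)\omega\bigr)\Bigr)\,d\nu=0.
\end{equation}
For $0\le x\le\alpha$ we have $(x-\alpha)\omega\le0$. For $x>\alpha$,
\[
(x-\alpha)\omega(x)\le(x-\xi)\sum_{j=0}^{n-1}\xi^{n-j}x^j=\xi(x^n-\xi^n)\le x^n.
\]
The integrand in \eqref{key2} is thus positive on $[0,1]$, again a contradiction.
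\end{proof}

\subsection{Attaining the Unstructured Error}

\begin{proof}[Proof of Theorem \ref{moment}]
1.\ First let $\mu$ have infinite support, and put $n:=N-1$ and $\sigma:=\sigma_1$. By Lemma \ref{osc} with $\m X=\m I$, the eigenvalues of $\m A$ are positive and simple, and we may take $v_1=(x-\xi)q$ with $0<\xi<1$ and $q$ positive. Let $\m z$ be the vector $\m z_N$ at $z=\xi$. The range of $\m T$ is $\m z^\perp$, so
\begin{equation}\label{proj}
\m I=\m T\m L_0^{-1}\m T^T+\m z\m z^T.
\end{equation}
We claim that $\m R:=\m T^T(\sigma^2\m I-\m A^2)\m T\succeq0$. We have $\m Rq=0$, which settles the case $n=1$. In general, $\m R$ has at most one negative eigenvalue, because $\sigma^2\m I-\m A^2$ has exactly one.

2.\ Let $n\ge2$. The matrix $\m K:=\m T^T\m A\m T$ is the moment matrix of $(x-\xi)^2\,d\mu$, and $\m Kq=\sigma\m L_0q$. Put $\m X_\pm:=\m A\m T\pm\sigma\m T'$ and $a_\pm:=\m X_\pm^T\m z$. The matrix $\m T^T\m A\m T'$ is Hankel, hence symmetric, and so $\m X_+^T\m X_-=-\m R$. Also $\m T^T\m X_\pm=\m K\mp\sigma\m L$. Inserting \eqref{proj} between $\m X_+^T$ and $\m X_-$ yields
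\[
\m R+a_+a_-^T=(\sigma\m L-\m K)^T\m L_0^{-1}(\sigma\m L+\m K).
\]
By Proposition \ref{compare},
\begin{equation}\label{det}
\det(\m R+a_+a_-^T)=\frac{(\det\m L)^2}{\det\m L_0}\prod_{j=0}^{n-1}(\sigma^2-\rho_j^2)<0.
\end{equation}
Let $\beta$ be the product of the eigenvalues of $\m R$ on $q^\perp$. The adjugate of $\m R$ is $\beta qq^T/\|q\|_2^2$, and $q^Ta_\pm=\pm\sigma\m z^T\m T'q$ since $\m z^Tv_1=0$. The left side of \eqref{det} therefore equals
\[
a_-^T\operatorname{adj}(\m R)\,a_+=-\beta\sigma^2(\m z^T\m T'q)^2/\|q\|_2^2.
\]
Thus $\beta>0$. The number of negative eigenvalues of $\m R$ is even and at most one, which proves the claim.

3.\ We have shown that $\m B:=\sigma^2\m I-\m A^2$ is nonnegative on $\m z^\perp$. As $\m z\perp\ker\m B$, the vector $w:=\m B^\dagger\m z$ satisfies $\m Bw=\m z$ and $w^T\m Bw=\m z^Tw=-f(\xi,\sigma)$. Suppose this number were positive. Then $w\notin\m z^\perp$, and $w$ is $\m B$-orthogonal to $\m z^\perp$, so $\m B\succeq0$. This contradicts $\sigma_0>\sigma$. Hence $f(\xi,\sigma)\ge0$, and Corollary \ref{rank1}(1) applies. The choice
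\[
1/c=f_0-\sigma f=\m z^T(\m A+\sigma\m I)^{-1}\m z
\]
satisfies \eqref{disc}.

4.\ For general $\mu$, add $t$ times Lebesgue measure on $[0,1]$. The resulting parameters $(z,c)$ stay bounded as $t\to0$, and any accumulation point has the required property.
\end{proof}

\begin{example}
The Hilbert matrix $(1/(j+k+1))_{j,k=0}^{N-1}$ belongs to Lebesgue measure, so $\tilde\lambda_1=\sigma_1$ for all $N\ge2$. For $N=3$ we have $\sigma_1\approx0.1223$, and the theorem gives an optimal approximation with entries $h_{j+k}\approx1.0096\cdot0.5976^{j+k}$.
\end{example}

\subsection{Larger Intervals and Higher Ranks}

\begin{proposition}\label{sharp}
(1) For every $a>0$, there is a positive measure on $[-a,a]$ whose moment matrix of order $3$ satisfies $\tilde\lambda_1>\sigma_1$.

(2) Let $r\ge1$ and $b>0$, and assume that $b>1$ or $r\ge2$. Then there is a positive measure with infinite support in $[0,b]$ whose moment matrix of order $r+2$ satisfies $\tilde\lambda_r>\sigma_r$.
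\end{proposition}

\begin{proof}
1.\ Put mass $1/2$ at each of $\pm a$. The singular values are $1+a^4,a^2,0$, and $v_1=x$ vanishes only at $0$ and $\infty$. By Corollary \ref{rank1}, an approximation with error $a^2$ would leave the last or the first column of $\m A$ unchanged. Both columns have norm greater than $a^2$. This proves (1).

2.\ Let $p$ be the monic Legendre polynomial of degree $r$ on $[0,1]$. Scale Lebesgue measure on $[0,1]$ so that $p^2$ has integral $1$, and call its moments $m_j$. For $\varepsilon>0$ and $0<\eta<b$, the numbers
\[
a_j:=\eta^{j-2r}m_j+\varepsilon b^{j-2r}
\]
are the moments of a positive measure with infinite support in $[0,b]$. Let $\m A_\eta$ be its moment matrix of order $r+2$. As $\eta\to0$, the polynomials $\eta^rp(x/\eta)$ and $x\eta^rp(x/\eta)$ tend to $x^r$ and $x^{r+1}$. The matrix of the form $\m A_\eta$ on this pair tends to
\[
\m K_0:=\begin{pmatrix}1+\varepsilon&\varepsilon b\\ \varepsilon b&\varepsilon b^2\end{pmatrix}.
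\]
The Courant--Fischer theorem gives $\limsup_{\eta\to0}\sigma_r(\m A_\eta)\le\|\m K_0\|_2$.

3.\ Suppose that (2) fails. For each $\eta$, let $(h_{j+k})$ be an optimal approximation of $\m A_\eta$. Then $a_j-h_j$ stays bounded as $\eta\to0$. The numbers $\gamma_j:=\eta^{2r-j}h_j$ generate a Hankel matrix of rank at most $r$, and $\gamma_j\to m_j$ for $j<2r$. Its leading $r\times r$ block has an invertible limit, so for small $\eta$ the Schur complement of this block exists and is zero. The three entries of the Schur complement show in turn that $\gamma_{2r}\to m_{2r}-1$, by the normalization of $p$, and that $\gamma_{2r+1}$ and $\gamma_{2r+2}$ stay bounded. A subsequence of the error matrices therefore converges to a Hankel matrix $\m E=(e_{j+k})$ with lower right block $\m K_0$ and $\|\m E\|_2\le\|\m K_0\|_2$.

4.\ The dominant eigenvector $(1,t)^T$ of $\m K_0$ has $t=\varepsilon b+O(\varepsilon^2)$, and
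\[
\|\m K_0\|_2^2=(1+\varepsilon+\varepsilon bt)^2=(1+\varepsilon)^2+2\varepsilon^2b^2+O(\varepsilon^3).
\]
The norm bound forces the first $r$ entries of $\m E(0,\dots,0,1,t)^T$ to vanish, so $e_{2r-1}=-t(1+\varepsilon)$. The last column of $\m E$ contains $1+\varepsilon$, $\varepsilon b$ and $\varepsilon b^2$. For $r\ge2$ it also contains $e_{2r-1}$. Its squared norm minus $\|\m K_0\|_2^2$ is thus at least $\varepsilon^2(b^4-b^2)+O(\varepsilon^3)$ for $r=1$, and at least $\varepsilon^2b^4+O(\varepsilon^3)$ for $r\ge2$. For small $\varepsilon$ this is positive, a contradiction.
\end{proof}

\section*{Conclusion and Outlook}

The optimal rank-$r$ Hankel approximations of any complex matrix in the spectral norm are determined by the $2r\times2r$ matrix $\m G(\zeta,\lambda)$. For $r\le2$ the amplitudes can be eliminated explicitly. For larger $r$ they solve a linear matrix inequality. As in \cite{KPP}, the search over the nodes remains nonconvex in general. For moment matrices on $[0,1]$ and $r=1$ no search is needed, and the error equals the unstructured one. It remains open whether particular moment matrices, such as the Hilbert matrices, also satisfy $\tilde\lambda_r=\sigma_r$ for all higher ranks.

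\end{document}
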